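# Max-stable Markov random fields on graphs with complete or triangle-free blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive max-linear model on a tree of transitive tournaments is known to be a Markov random field, and to have a conditional tail limit made of independent increments, precisely when the graph has a unique source. We drop the assumptions that the model is max-linear and recursive, and classify the max-stable Markov random fields on every graph whose blocks are complete or triangle-free. This class contains all block graphs, cycles and rectangular lattices. The only condition is that, on a non-complete block, the support is the closure of its interior. The Markov fields are the solutions of max-linear structural equations without v-structures, in which directed cycles are allowed. On a triangle-free graph, the field splits into independent parts, each with a unique source: a node, an edge or a directed cycle. The classification fails on every graph outside the class.

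## 1 Introduction

Max-stable distributions describe joint extremes, while the Markov property with respect to a graph describes sparse dependence. Few models have both properties. The best-known ones are the recursive max-linear models of Gissibl and Klüppelberg (2018), in which each variable on a directed acyclic graph (DAG) is a weighted maximum of its parents and an innovation.

In Asenova and Segers (2022), such a model is placed on a tree of transitive tournaments (ttt), that is, a DAG whose skeleton is a connected block graph. The weights are assumed to make shortest paths the only critical ones. Their Propositions 3.1 and 3.3 show that three properties are equivalent: the ttt has a unique source, the model is Markov with respect to the skeleton, and the limit
$$
\mathcal L(X/X_u\mid X_u>t)\xrightarrow{d}\mathcal L(W^{(u)}),\qquad t\to\infty, \tag{1}
$$
factorizes into independent increments along shortest paths. Related factorizations are found in Segers (2020) and Asenova and Segers (2023).

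Other results on the Markov property also start from a restricted family of distributions. Améndola et al. (2022) determine the conditional independences of recursive max-linear models on DAGs. Dombry and Éyi-Minko (2014) prove that a stationary max-stable Markov sequence is max-autoregressive, up to time reversal. Papastathopoulos and Strokorb (2016) show that, under a positive continuous density, conditional independence given the remaining variables forces independence. That obstruction motivated notions of conditional independence for the exponent measure (Engelke and Hitz, 2020; Engelke et al., 2022). Here conditional independence has its ordinary meaning.

In this paper only an undirected graph is given, and we ask which max-stable distributions are Markov with respect to it. We assume no density, stationarity, factor structure or edge directions. The structural equations and their source are conclusions.

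The contribution has three parts. First, we classify the Markov fields on graphs whose blocks are complete or triangle-free, under a support condition on the non-complete blocks. To our knowledge, no such classification was available on graphs with chordless cycles. Second, on block graphs, where the support condition is void, we extend the equivalence between the Markov property and tail factorization around a source to general max-stable distributions. The result of Asenova and Segers (2022) follows, without criticality. Third, we show that the class of graphs is the largest possible.

Several tools come from earlier work. The decomposition according to which Poisson points attain the maxima is due to Wang and Stoev (2011) and Dombry and Éyi-Minko (2013). Rescaling to isolate an exponential factor is an idea of Dombry and Éyi-Minko (2014) and Papastathopoulos and Strokorb (2016). The main new step is geometric: on a triangle-free graph, the Markov property forces a regular support to be a convex polyhedral cone, a polytrope in the terminology of Joswig and Kulas (2010). Its facets supply the directions and weights of the edges.

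Section 2 contains the definitions. Section 3 states the classification and its consequences for the tail limit. Section 4 examines the hypotheses, and Section 5 concludes. The proofs are in the appendices.

## 2 Notions and definitions

### 2.1 Graphs

Let $G=(V,E)$ be a finite connected undirected graph with at least two nodes. A *cut node* is a node whose removal disconnects the graph. A *block* is a maximal connected subgraph without a cut node of its own, and is identified with its node set. In a *block graph*, all blocks are complete.

**Definition 2.1 (Admissible graph).** The graph $G$ is admissible if each of its blocks is complete or triangle-free.

A random vector $X=(X_v,v\in V)$ is *Markov* with respect to $G$ if $X_A\perp\!\!\!\perp X_B\mid X_C$ for all disjoint $A,B,C\subset V$ such that $C$ separates $A$ from $B$. Maxima and inequalities between vectors, including strict ones, are meant coordinatewise. We write $e_v$ for the $v$-th unit vector.

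### 2.2 Max-stable vectors and the conditional tail limit

By a max-stable vector we mean $X=\bigvee_{y\in N}y$, where $N$ is a Poisson process on $[0,\infty)^V\setminus\{0\}$ whose intensity $\Lambda$ satisfies $\Lambda(t\,\cdot)=t^{-1}\Lambda$ and $\Lambda(y_v>1)<\infty$ (Resnick, 1987, Chapter 5). Thus
$$
\mathbb P(X\le x)=e^{-L(x)},\qquad L(x)=\Lambda(y\not\le x).
$$
Each $X_v$ is Fréchet with scale $\Lambda(y_v>1)$, which may be zero. The vector is *simple* if all scales equal one.

For a simple max-stable vector, the limit $W^{(u)}=(W_{uv},v\in V)$ in (1) exists and satisfies
$$
\int f(y)\,1\{y_u>0\}\,\Lambda(dy)=\int_0^\infty \mathbb E f(rW^{(u)})\,r^{-2}\,dr \tag{2}
$$
for measurable $f\ge0$; see Segers (2020). The tail limits therefore determine $\Lambda$.

Let $\Sigma\subset[0,\infty)^V$ be the support of $\Lambda$. It is a closed cone, whose non-zero elements we call *shocks*. By (2), the support of $W^{(u)}$ is $\{y\in\Sigma:y_u=1\}$.

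**Definition 2.2 (Regularity).** Let $S$ be the support of $X$ in $(0,\infty)^V$ and let $U$ be its interior. We call $X$ regular if $U$ is dense in $S$.

Vectors with a positive density are regular. So are recursive max-linear models, whose supports are convex with non-empty interior. In particular, regularity allows singular components. Subvectors of regular vectors are regular, since projections are continuous and open.

### 2.3 Max-linear structural equations without v-structures

Given weights $c_{uv}\ge0$ for $u\ne v$, put
$$
\mathrm{pa}(v)=\{u:c_{uv}>0\},\qquad \Phi(y)_v=\max_{u\neq v}c_{uv}y_u ,
$$
and draw an arrow from $u$ to $v$ when $u\in\mathrm{pa}(v)$.

**Definition 2.3 (Scheme, max-autoregression).** A scheme on $G$ consists of such weights and a partition of $V$ into *districts*, subject to two conditions:

- (S1) for every district $D$, the set $D\cup\mathrm{pa}(D)$ is complete in $G$;
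- (S2) the product of the weights along every directed cycle is less than one.

A max-autoregression on $G$ is a solution of
$$
X_v=\bigvee_{u\in \mathrm{pa}(v)}c_{uv}X_u\vee Z_v,\qquad v\in V, \tag{3}
$$
for some scheme, where the innovation vectors $Z_D$, one for each district, are independent and max-stable.

If all districts are singletons, (S1) says that the arrows follow edges of $G$ and that no node has non-adjacent parents.

Let $m^u_v$ be the largest weight product of a directed path from $u$ to $v$, with $m^u_u=1$, and with $m^u_v=0$ if there is no such path. Under (S2), the weights of long walks tend to zero. Iteration then shows that $x=\Phi(x)\vee z$ has the unique solution $x=\bigvee_u z_um^u$ (see Butkovič, 2010).

For $y\ge\Phi(y)$, define the *origin* of $y$ by
$$
O(y)=\{v:y_v>\Phi(y)_v\}.
$$
For instance, $O(m^u)=\{u\}$.

Non-linear structural equations with cycles need not have the usual Markov properties (Bongers et al., 2021), so the next fact requires proof.

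**Lemma 2.4.** On any graph $G$, a max-autoregression with positive coordinates is Markov with respect to $G$.

## 3 Markov property, conditional tail limit and the unique source

The main result is the converse of Lemma 2.4.

**Theorem 3.1 (Classification).** Let $G$ be admissible. Let $X$ be simple max-stable, with $X_K$ regular for every non-complete block $K$. The following statements are equivalent:

1. $X$ is Markov with respect to $G$.
2. $X$ has the distribution of a max-autoregression on $G$.
3. There is a scheme on $G$ such that, for every $u\in V$, almost surely $W^{(u)}\ge\Phi(W^{(u)})$ and the origin of $W^{(u)}$ lies within a single, possibly random, district.

In words, every extreme event starts in one district and spreads from there deterministically. By statement 3, the Markov property depends on $\Lambda$ only through its support.

### 3.1 Block graphs

Let $G$ be a block graph. For a node $u$ and a block $K$, let $w_{u,K}$ be the node of $K$ closest to $u$. Let $t_u(u,v)$ be the unique shortest path from $u$ to $v$, directed away from $u$. Following Asenova and Segers (2022), we say that the tail *factorizes at* $u$ if
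$$
W^{(u)}\overset d=\Big(\prod_{e\in t_u(u,v)}M_e,\ v\in V\Big). \tag{4}
$$
Here the vectors $(M_{wv},v\in K\setminus w)$ with $w=w_{u,K}$, one for each block, are independent and distributed as $(W_{wv},v\in K\setminus w)$.

Given a block $K_0$, write $w_K$ for the node of a block $K\ne K_0$ closest to $K_0$. We call $K_0$ a *source block* if $(W_{w_Kv},v\in K)$ is deterministic for every $K\ne K_0$.

**Proposition 3.2 (Factorization in max-stable models).** Let $G$ be a block graph and let $X$ be simple max-stable, with no two adjacent variables independent. The following statements are equivalent:

1. $X$ is Markov with respect to $G$.
2. There is a block $K_0$ such that, in distribution,
$$
X_v=c_vX_{w_K}\vee Z_v,\qquad v\in K\setminus w_K,\quad K\ne K_0, \tag{5}
$$
where $X_{K_0}$ and the vectors $Z_{K\setminus w_K}$ are independent and max-stable.
3. There is a source block, and the tail factorizes at every node.

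The vectors $X_{K_0}$ and $Z_{K\setminus w_K}$ may have any max-stable dependence structure, for instance a Hüsler–Reiss one. Specializing to a ttt gives Propositions 3.1 and 3.3 of Asenova and Segers (2022), with no restriction on the weights.

**Corollary 3.3.** Consider a recursive max-linear model on a ttt, with independent Fréchet factors and arbitrary positive coefficients, rescaled to unit-Fréchet margins. The following are equivalent: the ttt has a unique source; the model is Markov with respect to the skeleton; (4) holds for every $u$; (4) holds for some $u$.

### 3.2 Triangle-free graphs

On graphs with chordless cycles, a new kind of source appears.

**Corollary 3.4 (Unique source).** In Theorem 3.1, let $G$ be triangle-free. Then $X$ is Markov if and only if, in distribution, it has the following form. The set $V$ splits into parts carrying independent subvectors. Each part is spanned by a subgraph of $G$ made of a single source and trees directed away from it. The source is

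- (a) a node,
- (b) an edge carrying an arbitrary simple max-stable pair, or
- (c) a directed cycle with weight product less than one.

Every node $v$ outside the sources of type (a) and (b) has one parent $p(v)$, and
$$
X_v=c_vX_{p(v)}\vee Z_v .
$$
The Fréchet variables $Z_v$ are independent of each other and of the sources of type (a) and (b).

On a part of type (a) or (b), the tail factorizes at every node along the spanning tree. On a part of type (c), we have $W^{(u)}\overset d=m^J/m^J_u$. Here $J$ is the endpoint of a walk that starts at $u$ and, at each visit to a node $v$, independently moves to $p(v)$ with probability $c_v$ and stops otherwise.

However many edges the graph has, the field thus uses at most $|V|$ of them. We also obtain a version, on tori of any dimension, of the theorem of Dombry and Éyi-Minko (2014).

**Corollary 3.5 (Stationary fields).** Let $G$ be the nearest-neighbour graph on $(\mathbb Z/n\mathbb Z)^d$, with $n\ge4$. A regular, translation-invariant, simple max-stable field is Markov if and only if, in distribution,
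$$
X_v=cX_{v-e}\vee Z_v,\qquad v\in V,
$$
for some $c\in[0,1)$, some signed coordinate direction $e$, and independent identically distributed Fréchet variables $Z_v$.

## 4 Sharpness of the hypotheses

Admissibility is the exact condition on the graph.

**Proposition 4.1.** If $G$ is not admissible, there is a regular simple max-stable vector that is Markov with respect to $G$ but is not distributed as a max-autoregression on $G$.

Regularity plays a role similar to that of positivity in the Hammersley–Clifford theorem, for which Moussouris (1974) gave a counterexample on the four-cycle. It cannot be weakened to the requirement that $U$ be non-empty.

**Example 1 (An irregular support).** Let $Z_1,\dots,Z_4$ be independent unit-Fréchet variables and put
$$
X_1=Z_1,\quad X_2=Z_1\vee Z_2,\quad X_3=Z_1\vee Z_2\vee Z_3,\quad X_4=Z_2\vee Z_3\vee Z_4 .
$$
The support contains the open set $\{0<x_1<x_2<x_3<x_4\}$. The vector is Markov with respect to the cycle $1,2,3,4$, but it is not a max-autoregression on that cycle. Both claims are proved in Appendix C. ◇

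## 5 Discussion

On admissible graphs, and under regularity of the non-complete blocks, max-stability and the Markov property together force max-linear structural equations without v-structures. The unique source of a ttt is one instance of this structure. Complete blocks can carry arbitrary max-stable dependence, and chordless cycles can act as sources.

We have not classified the Markov fields on non-admissible graphs, nor those that are irregular on a non-complete block. Section 4 shows that both problems require further models. Identifiability with latent variables, the second topic of Asenova and Segers (2022), is not treated here.

## Appendix A. Proof of Lemma 2.4

We will use the following *localization* principle. If $(Y,T)=(Y',T')$ on an event in $\sigma(T)\cap\sigma(T')$, then the conditional laws of $Y$ given $T$ and of $Y'$ given $T'$ agree almost surely on that event.

Let $C$ separate $A$ from $B$. After enlarging $A$ and $B$, we may assume that the three sets partition $V$. By (S1), each set $D\cup\mathrm{pa}(D)$ misses $A$ or $B$. Let $Z'$ collect the innovations of the districts for which it misses $B$, and let $Z''$ collect the others. These two vectors are independent.

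Solving the equations indexed by $A$ expresses $X_A$ as a max-linear function of $(X_C,Z')$. Likewise, $X_B$ is a max-linear function of $(X_C,Z'')$. It is therefore enough to show that $Z'\perp\!\!\!\perp Z''\mid X_C$.

Substitution in the remaining equations gives
$$
X_v=\bigvee_{u\in C}b_{uv}X_u\vee Y_v,\qquad v\in C, \tag{6}
$$
where each $Y_v$ is a function of $Z'$ alone or of $Z''$ alone. Each non-zero $b_{uv}$ is the weight of a directed walk. Hence all cycles of (6), loops included, have product less than one, and (6) has a unique solution.

Fix $x\in(0,\infty)^C$ and keep in (6) only the pairs $(u,v)$ with $b_{uv}x_u\ge x_v$. These pairs form an acyclic graph. Let $\tilde X_C$ solve the reduced system. Choose a neighbourhood $Q$ of $x$ such that $b_{uv}x'_u<x'_v$ for all $x'\in Q$ and all discarded pairs. A point of $Q$ solves one system if and only if it solves the other. Hence $\{X_C\in Q\}=\{\tilde X_C\in Q\}$, and $X_C=\tilde X_C$ on this event.

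Reveal the coordinates of $\tilde X_C$ in an order compatible with the acyclic graph. Each is a function of the earlier ones and of only one of $Z'$ and $Z''$. Revealing it therefore preserves the conditional independence of $Z'$ and $Z''$, so that $Z'\perp\!\!\!\perp Z''\mid\tilde X_C$. By localization, the conditional law of $(Z',Z'')$ given $X_C$ is a product on $\{X_C\in Q\}$. Countably many such sets $Q$ cover $(0,\infty)^C$. ∎

## Appendix B. Proofs and additional results for Section 3

### B.1 Auxiliary results

Throughout, $X$ is simple max-stable. A *witness* for $x\in(0,\infty)^V$ at $v$ is a shock $y$ with $y_v=x_v$ and $y_w<x_w$ for all $w\ne v$.

**Lemma B.1.** The set $S$ consists of the positive vectors that are maxima of finitely many shocks. The set $U$ consists of the positive vectors that have a witness at every node. Both sets are stable under maxima and positive scaling.

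*Proof.* A finite maximum of shocks is a maximum of at most $|V|$ of them. By compactness, such maxima form a closed subset of $(0,\infty)^V$, and this subset contains $X$ almost surely. Conversely, given finitely many shocks, there is a positive probability that $N$ has one point near each of them and no other point outside $[0,\varepsilon]^V$. This identifies $S$.

If $x$ has a witness at every node, then every point near $x$ is a maximum of multiples of these witnesses, so $x\in U$. If $x\in U$, then $x+\varepsilon e_v\in S$ for small $\varepsilon$. Some shock $y\le x+\varepsilon e_v$ therefore has $y_v=x_v+\varepsilon$, and a multiple of it is a witness at $v$. The stability properties follow from the two descriptions. ∎

**Lemma B.2.** Let $X$ be Markov with respect to $G$, and let $x\in U$.

1. Let $A,B,C$ partition $V$, with no edge between $A$ and $B$. If $x'\in U$ and $x'_C=x_C$, then $(x_A,x'_B,x_C)\in U$.
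2. If $a\ne b$ are non-adjacent, no shock $y$ satisfies $y_a>x_a$, $y_b>x_b$ and $y_w\le x_w$ for all other $w$.
3. If $a\neq b$ are non-adjacent and $v\notin\{a,b\}$, no shocks $y,y'$ satisfy
$$
y_v=y'_v=x_v,\qquad y_a>x_a,\qquad y'_b>x_b,\qquad y_w\vee y'_w<x_w\quad(w\ne a,b,v).
$$

*Proof.* For $v\in V$, put
$$
\kappa_v(x)=x_v^{-2}\,\mathbb P(x_vW_{vw}<x_w\text{ for all }w\ne v).
$$
This is positive on $U$ by Lemma B.1.

Let $C\subset V$ be non-empty, let $R=V\setminus C$, and let $z\in(0,\infty]^R$. Almost surely, each $X_v$ is attained by exactly one point of $N$. Grouping the nodes of $C$ by that point gives a random partition $\Theta$. For $\theta=\{I_1,\dots,I_k\}$, the multivariate Mecke formula gives
$$
\mathbb P(X_C\in d\xi,\ X_R<z,\ \Theta=\theta)=e^{-L(\xi,z)}\,\nu^z_\theta(d\xi).
$$
Here $\nu_\theta^z$ is the image of $\Lambda^{\otimes k}$ under $(y^1,\dots,y^k)\mapsto\bigvee_jy^j_C$, after restriction to the set on which, for each $j$, we have $y^j_R<z$ and $y^j$ is positive and strictly largest on $I_j$.

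Homogeneity gives $\nu_\theta^{tz}(t\,\cdot)=t^{-k}\nu_\theta^z$. For the partition into singletons, (2) shows that $\nu^z_\theta$ has Lebesgue density $\prod_{v\in C}\kappa_v(\xi,z)$. Consequently, the absolutely continuous part of $\mathbb P(X_C/t\in\cdot\,,X_R<tz)$ has density
$$
h_t^z(\xi)=e^{-L(\xi,z)/t}\sum_{k=1}^{|C|}t^{-k}q_k^z(\xi),
\qquad q^z_{|C|}(\xi)=\prod_{v\in C}\kappa_v(\xi,z), \tag{7}
$$
where the $q_k^z$ are finite almost everywhere and do not depend on $t$.

*Statement 1.* By (7) with $C=V$, every subset of $U$ of positive Lebesgue measure has positive probability. Take small open boxes $Q_A\times Q_B\times Q_C$ and $Q'_A\times Q'_B\times Q_C$ in $U$ around $x$ and $x'$. Then both
$$
\mathbb P(X_A\in Q_A\mid X_C=\xi)\quad\text{and}\quad\mathbb P(X_B\in Q'_B\mid X_C=\xi)
$$
are positive for Lebesgue-almost every $\xi\in Q_C$, and hence on a set of positive probability. Conditional independence gives $\mathbb P(X\in Q_A\times Q'_B\times Q_C)>0$. Thus $(x_A,x'_B,x_C)\in S$. The same argument applies to all nearby points, so this point lies in $U$.

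*Statement 2.* Take $R=\{a,b\}$, $\alpha=x_a$ and $\beta=x_b$. The set $C$ is non-empty because $G$ is connected. For each $t$, conditional independence gives
$$
h_t^{\alpha,\beta}\,h_t^{\infty,\infty}=h_t^{\alpha,\infty}\,h_t^{\infty,\beta}
$$
almost everywhere. For almost every $\xi$, this identity thus holds for all rational $t>0$.

Take such a $\xi$ near $x_C$, so that $(\xi,\alpha,\beta)\in U$. By (7), the identity reads $e^{\delta/t}P_1(1/t)=P_2(1/t)$, where $P_1$ and $P_2$ are polynomials of degree $2|C|$ with positive leading coefficients, and
$$
\delta=\Lambda(y_C\le\xi,\ y_a>\alpha,\ y_b>\beta).
$$
Letting $t\downarrow0$ shows that $\delta=0$ and that the leading coefficients agree. A shock as in statement 2, scaled down slightly, would make $\delta$ positive for all $\xi$ near $x_C$. No such shock exists.

*Statement 3.* For $w\in C$, write
$$
\kappa_w(\xi,\alpha,\beta)=r_w>0,\qquad
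\kappa_w(\xi,\infty,\beta)=r_w+p_w,\qquad
\kappa_w(\xi,\alpha,\infty)=r_w+p'_w .
$$
Statement 2 at the point $(\xi,\alpha-\varepsilon,\beta-\varepsilon)\in U$ excludes shocks with $y_C\le\xi$, $y_a\ge\alpha$ and $y_b\ge\beta$. Hence $\kappa_w(\xi,\infty,\infty)=r_w+p_w+p'_w$. Equality of the leading coefficients becomes
$$
\prod_{w\in C}r_w(r_w+p_w+p'_w)=\prod_{w\in C}(r_w+p_w)(r_w+p'_w).
$$
Each factor on the right exceeds the corresponding factor on the left by $p_wp'_w\ge0$. So $p_wp_w'=0$ for all $w$. Shocks as in statement 3 would make both $p_v$ and $p'_v$ positive for all $\xi$ near $x_C$, a contradiction. ∎

**Lemma B.3 (Convexity of the support).** Let $G$ be triangle-free and let $X$ be regular and Markov. Put $\gamma_{uv}=\inf_{x\in S}x_v/x_u$. Then $U$ equals
$$
\Pi=\{x\in(0,\infty)^V:\ x_v>\gamma_{uv}x_u\text{ whenever }u,v\text{ are adjacent}\}.
$$

*Proof.* Since $U$ is open, $U\subset\Pi$. Fix a node $v$, with set of neighbours $\mathrm{ne}(v)$, and write points as $(\xi,t)$, where $t$ is the $v$-th coordinate. Define
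$$
g(\xi)=\sup\{y_v:\ y\in\Sigma,\ y_{V\setminus v}\le\xi\},\qquad \xi\in(0,\infty)^{V\setminus v}.
$$
This function is non-decreasing and homogeneous of order one. It is therefore either identically infinite, or finite and continuous.

The point $(\xi,t)$ has a witness at $v$ if and only if $t<g(\xi)$. Witnesses at other nodes remain witnesses when $t$ increases. Hence
$$
(\xi,t)\in U,\quad t\le t'<g(\xi)\quad\Longrightarrow\quad(\xi,t')\in U. \tag{8}
$$
Let $\Omega$ be the projection of $U$ on the coordinates $V\setminus v$. It is open and stable under maxima and scaling. In Steps 1 and 2, suppose that $g$ is finite.

*Step 1. For each $\eta\in\Omega$, there is a non-empty set $J(\eta)\subset\mathrm{ne}(v)$ such that, for all $\eta'$ near $\eta$,*
$$
g(\eta')>g(\eta)\iff \eta'_w>\eta_w\ \text{ for all }w\in J(\eta). \tag{9}
$$

Choose an open box $Q\ni\eta$ and a level $t$ with $Q\times\{t\}\subset U$. Then $t<g(\eta)$, and (8) gives
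$$
I:=\{\eta'\in Q:g(\eta')>g(\eta)\}=\{\eta'\in Q:(\eta',g(\eta))\in U\}.
$$
Apply Lemma B.2(1) with $A=\{v\}$ and $C=\mathrm{ne}(v)$, to one point of $I\times\{g(\eta)\}$ and one of $Q\times\{t\}$. It shows that membership of $I$ depends only on the coordinates in $\mathrm{ne}(v)$.

No two neighbours of $v$ are adjacent. The same lemma therefore applies to every split of $\mathrm{ne}(v)$ into two sets, and shows that $I$ is a Cartesian product. As $I$ is open and increasing within $Q$, there are numbers $\theta_w\ge0$ with
$$
I=\{\eta'\in Q:\eta'_w>\theta_w\text{ for all }w\in\mathrm{ne}(v)\}.
$$
This set contains $(1+\varepsilon)\eta$ for all small $\varepsilon>0$, but not $\eta$. So $\theta_w\le\eta_w$ for all $w$, with equality on a non-empty set $J(\eta)$.

*Step 2. If $\xi\in\Omega$ and $w\in J(\xi)$, then $\xi_w\le\gamma_{vw}g(\xi)$.*

Put $\lambda=g(\xi)$, and raise all coordinates of $\xi$ other than $w$ slightly. By (9), this gives $\eta\in\Omega$ with $\eta_w=\xi_w$, $g(\eta)=\lambda$, and $g(\eta+\varepsilon e_w)>\lambda$ for every $\varepsilon>0$.

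Suppose that $\xi_w>\gamma_{vw}\lambda$. By regularity and scaling, there is $x'\in U$ with $x'_w=\xi_w$ and $x'_v>\lambda$. The path
$$
\eta(s)=\eta\vee s\,x'_{V\setminus v},\qquad 0\le s\le1,
$$
is non-decreasing, stays in $\Omega$, and has constant $w$-th coordinate. Moreover, $g(\eta(1))>x'_v>\lambda$.

Let $s_0<1$ be the largest $s$ with $g(\eta(s))=\lambda$. By monotonicity, $g(\eta(s_0)+\varepsilon e_w)>\lambda$ for every $\varepsilon>0$, so $J(\eta(s_0))=\{w\}$. But then (9) gives $g(\eta(s))\le\lambda$ for $s$ slightly larger than $s_0$, a contradiction.

*Step 3. Conclusion.* Let $(\xi,t)\in U$ and $(\xi,t')\in\Pi$, with $t'>t$. Then $t'<g(\xi)$: this is trivial if $g$ is infinite, and follows from Step 2 otherwise. By (8), $(\xi,t')\in U$. Since $v$ was arbitrary, raising one coordinate within $\Pi$ never leads out of $U$.

Given $z\in\Pi$, choose $x\in U$ with $x<z$. The segment from $x$ to $z$ is a compact subset of the open convex set $\Pi$. We can thus pass from $x$ to $z$ within $\Pi$ by finitely many steps, each raising one coordinate. Hence $z\in U$. ∎

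**Lemma B.4 (The scheme on a triangle-free graph).** Under the assumptions of Lemma B.3, there is a scheme on $G$, determined by the law of $X$, such that every shock satisfies $y\ge\Phi(y)$ and has its origin within one district. If $W^{(s)}$ is deterministic, then $\{s\}$ is a district without parents.

*Proof.* In logarithmic coordinates, $U=\Pi$ is a non-empty open polyhedron. Put $c_{uv}=\gamma_{uv}$ for the inequalities that define its facets, and $c_{uv}=0$ otherwise. Then $U=\{x>0:x>\Phi(x)\}$, and (S2) holds because $U$ is non-empty. By regularity, $S=\{x>0:x\ge\Phi(x)\}$.

Fix $x^0\in U$. Every shock $y$ satisfies $y\ge\Phi(y)$, since $y\vee\varepsilon x^0\in S$ for all $\varepsilon>0$. We use the following construction repeatedly. If $y\ge\Phi(y)$, then $y+\varepsilon x^0\in U$. If some coordinates of this point are then lowered, the inequalities $x_w>\Phi(x)_w$ need to be checked only at the lowered coordinates.

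*(a) Each $m^u$ is a shock.* We have $m^u\vee\varepsilon x^0\in S$. For small $\varepsilon$, Lemma B.1 gives a shock $y\le m^u\vee\varepsilon x^0$ with $y_u=1$. From $y\ge\Phi(y)$ we get $y\ge m^u$. Let $\varepsilon\downarrow0$ and use that $\Sigma$ is closed.

*(b) The origin of a shock is complete, and so has at most two nodes.* Suppose that $a,b\in O(y)$ are non-adjacent. Lower the coordinates $a$ and $b$ of $y+\varepsilon x^0$ to $y_a-\varepsilon$ and $y_b-\varepsilon$. For small $\varepsilon$, the result lies in $U$, contradicting Lemma B.2(2).

For a neighbour $a$ of $v$, call $(x,y)\in U\times\Sigma$ a *test pair* for $(a,v)$ if
$$
x_v=y_v=1,\qquad x_a<y_a,\qquad x_w>y_w\quad(w\ne a,v).
$$
Let $(x,y)$ and $(x',y')$ be test pairs for $(a,v)$ and $(b,v)$, with $a\ne b$. The nodes $a$ and $b$ are non-adjacent. Lemma B.2(3), applied at $x\vee x'$, shows that
$$
x'_a<y_a\ \text{ and }\ x_b<y'_b\ \text{ cannot both hold.} \tag{10}
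$$

If $a\in\mathrm{pa}(v)$, there is a test pair for $(a,v)$ with shock $y=m^a/c_{av}$. To see this, take $z>0$ on the corresponding facet, with $z_v=c_{av}z_a=1$ and all other inequalities strict. Then $y=z_am^a\le z$, with equality precisely at $a$ and $v$. Lowering $z_a$ slightly gives the required $x$. For this shock, the inequality $x'_a<y_a$ holds automatically for every $x'\in U$ with $x'_v=1$.

*(c) Every node has at most one parent.* Two parents would give two test pairs contradicting (10).

*(d) If a shock $y$ has origin $\{u,v\}$, then neither $u$ nor $v$ has a parent outside $\{u,v\}$.* Suppose that $v$ has a parent $a\ne u$. We first show that we may assume
$$
m^a_u/y_u<c_{av}/y_v. \tag{11}
$$
If (11) fails, then $m^a_u>0$. So $u$ has a parent $b$, and $m^a_u=c_{bu}m^a_b$. We cannot have $b=v$, because $y_u>c_{vu}y_v$ and $m^a_v=c_{av}$ would give (11). We cannot have $b=a$, because $G$ is triangle-free. Now $m^b_v=c_{av}m^b_a$, and $m^b_am^a_b<1$ by (S2). The failure of (11) therefore gives
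$$
\frac{m^b_v}{y_v}=\frac{m^b_a\,c_{av}}{y_v}\le\frac{m^b_a\,m^a_b\,c_{bu}}{y_u}<\frac{c_{bu}}{y_u}.
$$
This is (11) with $(a,v,u)$ replaced by $(b,u,v)$.

Assume (11), normalize $y_v=1$, and put $y'=m^a/c_{av}$, so that $y'_u<y_u$. Let $(x',y')$ be a test pair for $(a,v)$. By convexity, it remains one when $x'$ is replaced by $(1-\varepsilon)y'+\varepsilon x'$. We may thus assume $x'_u<y_u$.

Next, lower the coordinates $v$ and $u$ of $y+\varepsilon x^0$ to $1$ and $y_u-\varepsilon$. For small $\varepsilon$, this gives a test pair $(x,y)$ for $(u,v)$. As $x_a<y'_a$ holds automatically, we contradict (10).

*(e) Two-element origins of shocks are equal or disjoint.* Suppose that $O(y)=\{a,v\}$ and $O(y')=\{b,v\}$, with $a\ne b$ and $y_v=y'_v=1$. By (d), $v$ has no parent, and $a$ and $b$ have no parent other than $v$. Lower three coordinates of $(y\vee y')+\varepsilon x^0$ so that
$$
x_v=1,\qquad c_{va}<x_a<y_a,\qquad c_{vb}<x_b<y'_b .
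$$
The result lies in $U$, contradicting Lemma B.2(3).

Take as districts the two-element origins and the remaining singletons. By (b)–(e), this is a partition that satisfies (S1), and each origin lies within a district.

Finally, let $W^{(s)}$ be deterministic. By (a), every shock that is positive at $s$ is a multiple of $m^s$, and so has origin $\{s\}$. Hence $s$ belongs to no two-element origin. It has no parent $a$ either, since $m^a$ would be positive at $s$ and have origin $\{a\}$. ∎

The last ingredient is a published result.

**Lemma B.5 (Dombry and Éyi-Minko, 2014, Proposition 5 of the arXiv version).** If $X_a\perp\!\!\!\perp X_b\mid X_s$, then $W_{sa}$ or $W_{sb}$ is almost surely constant.

It is stated there for simple max-stable Markov sequences, without stationarity. The triple $(X_a,X_s,X_b)$ extends to such a sequence by adding independent unit-Fréchet variables on both sides.

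### B.2 Proof of Theorem 3.1

*2 implies 1.* This is Lemma 2.4.

*2 implies 3.* The measure $\Lambda$ is the sum, over the districts $D$, of the images of the exponent measures of $Z_D$ under $z\mapsto y=\bigvee_{u\in D}z_um^u$. Such a vector solves $y=\Phi(y)\vee z$, with $z$ zero outside $D$. So $y\ge\Phi(y)$ and $O(y)\subset D$. Now use (2).

*3 implies 2, with the same scheme.* By (2), the property in statement 3 holds for $\Lambda$-almost every $y$. Put
$$
Z_v=\sup\{y_v:\ y\in N,\ v\in O(y)\},\qquad \sup\varnothing=0.
$$
Since $\Phi$ commutes with maxima, $X=\Phi(X)\vee Z$. The vector $Z_D$ depends only on the points of $N$ in the cone $\{y:\varnothing\ne O(y)\subset D\}$. These cones are disjoint, so the $Z_D$ are independent and max-stable.

*1 implies 2.* We prove a stronger statement by induction on the number of blocks. Let $T\subset V$ be such that $W^{(t)}$ is deterministic for every $t\in T$, and no two of the variables $X_t$, $t\in T$, are almost surely equal. We claim that the scheme can be chosen so that each $\{t\}$, $t\in T$, is a district without parents.

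If $G$ is a single non-complete block, the claim follows from Lemma B.4 and the preceding implication.

Suppose that $G$ is complete, and let $s\ne t$ be in $T$. If $W_{st}=c>0$, then $W_{ts}=1/c$ by (2). Thus $y_t=cy_s$ for $\Lambda$-almost every $y$, and $X_t=cX_s$. The margins force $c=1$, which is excluded. The sets $\{y_t>0\}$, $t\in T$, are therefore disjoint up to null sets, and
$$
X_v=\bigvee_{t\in T}W_{tv}X_t\vee Z_v,\qquad v\notin T,
$$
where $Z$ is the maximum of the points of $N$ that vanish on $T$. This is a max-autoregression whose districts are the singletons of $T$ and, if non-empty, $V\setminus T$.

Now let $s$ be a cut node. Partition $V\setminus s$ into non-empty sets $A$ and $B$ with no edge between them. Applying Lemma B.5 to all pairs in $A\times B$ shows that $W^{(s)}$ is deterministic on $A$ or on $B$.

Label the sets so that $W^{(s)}$ is deterministic on $B$ and no $t\in T\cap B$ has $X_t=X_s$. This is possible. Indeed, at most one $t\in T$ has $X_t=X_s$, and if there is one, then $W^{(s)}$ is deterministic on both sides.

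The vectors $X_{A\cup s}$ and $X_{B\cup s}$ are Markov with respect to the induced subgraphs, whose blocks are blocks of $G$. Apply the induction hypothesis to the first with $T\cap(A\cup s)$, and to the second with $(T\cap B)\cup\{s\}$. In the second representation, $X_B$ is a function of $X_s$ and of innovations independent of $X_s$.

Append these equations for $B$ to the first representation, with independent innovations. No arrow leaves $B$, so the result is a scheme on $G$, and it has the required property for $T$. Its solution has the correct law on $A\cup s$. Since $X_A\perp\!\!\!\perp X_B\mid X_s$, it also has the correct conditional law on $B$. ∎

### B.3 Proof of Proposition 3.2

*1 implies 2.* Take the representation from Theorem 3.1. Assign to each district $D$ a block containing $D\cup\mathrm{pa}(D)$, and call it the *home* of the nodes of $D$.

Suppose that $s\in K$ has a home other than $K$. Let $A_s$ consist of $s$ and the nodes that $s$ separates from $K\setminus s$. This set is a union of districts and contains the parents of all its nodes, so $X_s$ is a function of $Z_{A_s}$. For two such nodes of $K$, the sets $A_s$ would be disjoint and the two variables independent. Hence each block has at most one node whose home is elsewhere.

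In a connected block graph, $\sum_K(|K|-1)=|V|-1$. The number of pairs $(s,K)$ with $s\in K$ at home elsewhere is $\sum_K|K|-|V|$, which is one less than the number of blocks. So exactly one block $K_0$ is the home of all its nodes. Working outwards from $K_0$, we find that the exceptional node of each other block $K$ is $w_K$. Solving (3) within each block gives (5).

*2 implies 1.* The equations (5) define a max-autoregression, so Lemma 2.4 applies.

*2 implies 3.* Since $Z_{K\setminus w_K}$ is independent of $X_{w_K}$, we have $W_{w_Kv}=c_v$ on $K\setminus w_K$. Thus $K_0$ is a source block.

Fix $u$. Let $Y$ have law $\Lambda(\,\cdot\cap\{y_u>1\})$, so that $Y/Y_u$ is distributed as $W^{(u)}$. List the blocks so that each block $K$ meets the union $F$ of $\{u\}$ and the earlier blocks in the single node $s=w_{u,K}$. Let $R$ be the component of $G-s$ containing $K\setminus s$, and put $R'=V\setminus(R\cup s)$. Then $F\subset R'\cup s$.

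One of $R$ and $R'$ misses $K_0$. On that set, (5) expresses $X$ as $cX_s\vee\tilde Z$, with a constant vector $c$ and with $\tilde Z$ independent of all the remaining variables. This has two consequences:

- $\Lambda$-almost every $y$ with $y_s=0$ vanishes on $R$ or on $R'$. As $Y_u>0$, we have $Y_K=0$ on $\{Y_s=0\}$.
- $W^{(s)}$ is deterministic on $R$ or on $R'$. By (2), conditionally on $Y_s>0$, the vector $Y_K/Y_s$ is independent of $Y_F$ and distributed as $W^{(s)}_K$.

Hence $(Y_F,Y_K)\overset d=(Y_F,Y_sM)$, where $M$ is a copy of $W_K^{(s)}$ independent of $Y_F$. Induction along the list gives (4). This implication does not use the dependence of adjacent variables.

*3 implies 2.* Let $K_0$ be a source block. For $K\ne K_0$, split the points of $N$ according to whether $y_{w_K}>0$. This gives $X_v=c_vX_{w_K}\vee Z_v$ on $K\setminus w_K$, with $Z_{K\setminus w_K}$ max-stable and independent of $X_{w_K}$.

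Use mutually independent copies of these vectors and of $X_{K_0}$ to build $X'$ by (5). Then $X'$ and $X$ have the same law on every block, and both factorize at every node. They have the same tail limits, and hence the same law by (2). ∎

### B.4 Proofs of the corollaries

*Proof of Corollary 3.3.* A ttt with a unique source has no v-structures (Asenova and Segers, 2022, Lemma 2.3). Its equations then form a scheme with singleton districts, so the model is Markov. Adjacent variables share a factor, so by Proposition 3.2 the Markov property implies (4) at every node.

Conversely, suppose that (4) holds at one node $u$. The factor of the first node of a tournament reaches every node of that tournament. Each increment vector is therefore strictly positive with positive probability. By independence, so is $W^{(u)}$. Some factor thus reaches all nodes, and its node is the only source. ∎

*Proof of Corollary 3.4.* Sufficiency follows from Lemma 2.4. For necessity, use Theorem 3.1. Complete sets have at most two nodes. A district is therefore an edge without outside parents, or a singleton with at most one parent. Merge any two nodes that are each other's parent into a district, and solve the equations within the two-node districts. Following parents now leads from each node to exactly one source of type (a), (b) or (c). Group the nodes by that source.

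On a part of type (a) or (b) with at least two nodes, the equations have the form (5) on the spanning tree. The factorization follows from Section B.3.

On a part of type (c), let $\sigma_j$ be the scale of $Z_j$. Since $X=\bigvee_jZ_jm^j$ on this part, $W^{(u)}$ equals $m^j/m^j_u$ with probability $\sigma_jm^j_u$. Put $\rho_v=c_vm^v_{p(v)}$. This is the weight of the cycle if $v$ lies on it, and zero otherwise. The unit margins give
$$
1=\sum_j\sigma_jm^j_v=\sigma_v+c_v\big(1-\sigma_vm^v_{p(v)}\big),
$$
so that $\sigma_v=(1-c_v)/(1-\rho_v)$. In particular, $c_v\le1$. The walk stops at $j$ with probability $m^j_u(1-c_j)\sum_{k\ge0}\rho_j^k=\sigma_jm^j_u$, as required. ∎

*Proof of Corollary 3.5.* Sufficiency follows from Lemma 2.4. For necessity, note that the torus is triangle-free. The scheme of Lemma B.4 is determined by the law of $X$, so it is translation invariant. A district $\{v,v+e\}$ would overlap its translate by $e$, so all districts are singletons. Either no node has a parent, or every $v$ has parent $v-e$ for a fixed $e$, with a common weight $c$. Condition (S2) gives $c<1$. The innovations constructed in Section B.2 are independent and, by invariance, identically distributed. ∎

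## Appendix C. Proofs for Section 4

Rescaling coordinates affects none of the properties below, so we do not standardize the margins.

### C.1 Proof of Proposition 4.1

For $n\ge3$, let $H_n$ be the cycle $0,1,\dots,n$ with the single chord $\{0,n-1\}$.

*Step 1. The graph $G$ has an induced subgraph $H_n$.* Take a block that is not complete and contains a triangle. Let $K$ be a maximal complete set in it with $|K|\ge3$. As the block is 2-connected, there is a path with distinct endpoints in $K$ and non-empty interior outside $K$. Choose a shortest such path.

If the path has one interior node, then by maximality some node of $K$ is not adjacent to it. This node and the path induce $H_3$. If the path has several interior nodes, minimality shows that its only chord joins its endpoints, and that no other node of $K$ is adjacent to its interior. Adding any third node of $K$ gives an induced $H_n$.

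*Step 2. The model.* With independent unit-Fréchet variables $Y,Z_0,\dots,Z_n$, put
$$
X_0=Z_0\vee Z_1\vee Y,\qquad X_i=Z_1\vee\dots\vee Z_i\quad(1\le i<n),\qquad X_n=X_{n-1}\vee Z_n\vee Y .
$$
Place independent unit-Fréchet variables on the other nodes of $G$. The support is $\{x>0:x_1\le x_0,\ x_1\le\dots\le x_n\}$, so $X$ is regular. Separation in $G$ implies separation in $H_n$, so it suffices to check the Markov property on $H_n$.

*Step 3. The Markov property.* Let $C$ separate two non-empty sets in $H_n$.

Suppose first that $0\notin C$, and attach the pair $(X_0,Y)$ to node $0$. This gives a Bayesian network with arrows $1\to0\to n$ and $1\to2\to\dots\to n$, whose moral graph is $H_n$. A Bayesian network is Markov with respect to its moral graph (Lauritzen et al., 1990), which gives the required independence.

Suppose next that $0\in C$. Then $C$ also contains some $j\in\{1,\dots,n-1\}$, since otherwise $H_n-C$ is connected. Let $X'$ be obtained by deleting $Y$ from the formula for $X_n$, and $X''$ by deleting $Z_1$ from the formula for $X_0$. Both are max-autoregressions on $H_n$: the first has singleton districts, and the second has the district $\{0,n\}$ with parent $n-1$. By Lemma 2.4, both are Markov.

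For each of $X$, $X'$ and $X''$, the event $\{Z_0\vee Y\le X_j\}$ is the event that coordinate $0$ does not exceed coordinate $j$. We have $X=X'$ on this event and $X=X''$ on its complement. Localization gives the required independence.

*Step 4. There is no representation.* Suppose that $X$ is distributed as a max-autoregression on $G$. The coefficient vectors of the factors are the indicators of the sets
$$
\{0\},\qquad\{0,n\},\qquad\{0,1,\dots,n\},\qquad\{i,\dots,n\}\quad(2\le i\le n),
$$
and of the single nodes outside $H_n$. The proof that 2 implies 3 in Section B.2 is valid on every graph. It shows that each of these vectors satisfies $y\ge\Phi(y)$ and has its origin within one district.

The inequalities $y\ge\Phi(y)$ show that node $1$ has no parent, that only $1$ can be a parent of $0$, and that $0$ is not a parent of $n$. The indicator of $\{0,n\}$ thus has origin $\{0,n\}$, so $0$ and $n$ share a district $D$.

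Since $1$ and $n$ are non-adjacent, (S1) gives $1\notin D\cup\mathrm{pa}(D)$. Hence $0$ has no parent. The origin of the indicator of $\{0,\dots,n\}$ then contains both $0$ and $1$, which lie in different districts. This is a contradiction. ∎

### C.2 Proof of the claims in Example 1

Let $X'$ be the Markov chain $X'_i=Z_1\vee\dots\vee Z_i$.

On $\{X_1=X_3\}$ we have $X_2=X_1$. On $\{X_1<X_3\}=\{X'_1<X'_3\}$ we have $X=X'$. Localization gives $X_2\perp\!\!\!\perp X_4\mid(X_1,X_3)$.

On $\{X_4\le X_2\}$ we have $X_3=X_2$. On $\{X_4>X_2\}=\{X'_4>X'_2\}$ we have $X=X'$. Thus $X_1\perp\!\!\!\perp X_3\mid(X_2,X_4)$, and $X$ is Markov on the four-cycle.

In a max-autoregression with this law, the shock $(1,1,1,0)$ would show that node $4$ has no parent. The shock $(0,0,1,1)$ would show that only node $1$ can be a parent of node $2$. The origin of the shock $(0,1,1,1)$ would then contain the non-adjacent nodes $2$ and $4$, which is impossible. ∎
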